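\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Law}{Law}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A total variation threshold for the sampled logarithm of the characteristic polynomial of unitary Brownian motion}
\author{Claude}
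\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithm of the characteristic polynomial of stationary Brownian motion on $U(n)$ converges to a field whose real and imaginary parts are Gaussian free fields on the cylinder. We ask how finely it has to be observed before it can be told apart from this limit. Record its first $K$ Fourier coefficients at $m+1$ equally spaced times of a fixed interval, where $K=o(n^{7/10})$. We prove that the total variation distance to the corresponding Gaussian sample tends to $0$ if and only if $m\min(m,K)^3/n^2\to0$, and to $1$ if and only if this ratio tends to infinity. The threshold is thus $\sqrt n$ when $m=K$, and $m\asymp n^2$ when only the trace is observed. We also find the limiting distance in the critical window. It is an explicit error function when $K\to\infty$. For fixed $K$ it comes from a problem of signal detection in white noise, which involves $K$ unobserved coefficients.
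\end{abstract}

\section{Introduction}

At equilibrium, the logarithm $\log p_n$ of the characteristic polynomial of unitary Brownian motion is asymptotically a Gaussian field. This goes back to Hughes, Keating and O'Connell \cite{HKO} for a single time, and to Spohn \cite{Spohn} for the dynamics. Forkel and Sauzedde \cite{FS} proved the convergence in a family of Sobolev spaces in which regularity in time is paid for with regularity in space; see also \cite{Forkel}. In this paper we ask for the statistical counterpart of their trade-off. Given a resolution in time and a resolution in space, is there any test at all that distinguishes $\log p_n$ from its limit?\\

At a single time the Gaussian approximation is extremely accurate. The Fourier coefficients of $\log p_n$ are multiples of the traces of powers of a Haar unitary matrix, whose moments of low order are exactly Gaussian \cite{DS,DE}. Johansson \cite{Johansson} proved a super-exponential rate in total variation for a fixed linear combination of traces. Johansson and Lambert \cite{JL} extended this to the joint law of the first $K$ traces, for $K$ almost as large as $\sqrt n$, and obtained a Wasserstein approximation for $K=o(n^{2/3})$. Further bounds are in \cite{CJL,DoblerStolz,Webb}.\\

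For several times, the finest results we know of are the Fisher--Hartwig asymptotics of Bourgade and Falconet \cite{BF}; see Duits \cite{Duits} and Keles \cite{Keles} for other non-colliding processes. These works describe linear statistics and their exponential moments, and they do not control arbitrary functions of a growing sample. We are not aware of an earlier total variation estimate for the dynamics. Some limit on the time resolution is unavoidable: the complex process $\Tr U_n$ has a non-zero bracket with itself and its Gaussian limit does not, so the laws of the two paths are singular for every $n$.\\

We determine the threshold, and the limiting distance at the threshold, when the number of observed Fourier coefficients is $o(n^{7/10})$. The closest analogue that we know is the transition from Wishart to GOE matrices \cite{BDER,JiangLi}. It is also governed by a cubic statistic, and R\'acz and Richey \cite{RR} found an error function profile for it. In that problem both densities are explicit. Here the observed coefficients are not even a Markov process, since their dynamics involve the unobserved ones.\\

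The last section contains the estimate on which the proof rests. Conditionally on the initial matrix, the first $K\le n^{4/5}$ traces at a later time $\Delta\le n$ are, in mean square, within Hellinger distance $O(K^{5/2}/n^2)$ of an explicit Gaussian law. The error has no term of order $1/n$, and the constant stays bounded as $\Delta\to0$.

\subsection{Context}

Let $U_n$ be a unitary Brownian motion started from Haar measure, normalised as in Section \ref{sec:UBM}, and put $x_k(t)=\Tr U_n(t)^k$ for $k\in\mathbb Z$. The characteristic polynomial $p_n(t,\theta)=\det(1-e^{-i\theta}U_n(t))$ satisfies
\[
\log p_n(t,\theta)=-\sum_{k\ge1}\frac{x_k(t)}{k}e^{-ik\theta}.
\]
Let $(Z_k)_{k\ge1}$ be independent stationary complex Ornstein--Uhlenbeck processes with
\[
\E Z_k(t)\overline{Z_k(s)}=ke^{-k|t-s|},\qquad \E Z_k(t)Z_k(s)=0,
\]
and set $Z_{-k}=\overline{Z_k}$. The real and imaginary parts of $X(t,\theta)=-\sum_{k\ge1}k^{-1}Z_k(t)e^{-ik\theta}$ are Gaussian free fields on the cylinder \cite{BF}. In this normalisation, the result of \cite{FS} reads as follows.

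\begin{theorem}[Forkel, Sauzedde \cite{FS}]
If $T>0$, $0<s<1/2$ and $\epsilon>s$, then $\log p_n\to X$ in distribution in $H^s([0,T])\otimes H_0^{-\epsilon}(S^1)$.
\end{theorem}

Fix $T>0$. Let $m,K\ge1$ be integers that may depend on $n$, and put $\Delta=T/m$ and $t_j=j\Delta$. We study
\[
\TV_n=d_{\TV}\Big(\Law\big(x_k(t_j)\big)_{1\le k\le K,\,0\le j\le m},\ \Law\big(Z_k(t_j)\big)_{1\le k\le K,\,0\le j\le m}\Big),
\]
where $d_{\TV}(P,Q)=\sup_B|P(B)-Q(B)|$. Thus $\TV_n\to0$ means that $\log p_n$ and $X$ can be coupled so that, with probability tending to one, their Fourier truncations are equal at all sampling times. With $\phi(y)=2y/(e^{2y}-1)$, define
\begin{equation}\label{eq:sigma}
\rho_n=\frac{m\min(m,K)^3}{n^2},\qquad
\sigma_n^2=\frac{2m}{n^2}\sum_{\substack{a,b\ge1\\a+b\le K}}(a+b)\,\phi(a\Delta)\,\phi(b\Delta).
\end{equation}

For fixed $K$ we need another quantity. Let $\nu_c=2K-1-c$ for $1\le c\le K$, and $\nu_c=2K+1-c$ for $K<c\le2K$. Let $W_1,\dots,W_{2K}$ be complex Brownian motions whose real and imaginary parts are independent standard Brownian motions, independent of $Z$. For $\lambda>0$, set $\kappa_c=\sqrt{\lambda\nu_c/T}$, and let $\Phi_K(\lambda)$ be the total variation distance between the laws, as processes on $[0,T]$, of
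\begin{equation}\label{eq:experiment}
\Big((Z_k)_{1\le k\le K},\ \Big(W_c+\kappa_c\int_0^{\cdot}Z_c(t)\dd t\Big)_{1\le c\le2K}\Big)
\quad\text{and}\quad
\Big((Z_k)_{1\le k\le K},\ (W_c)_{1\le c\le2K}\Big).
\end{equation}

\begin{theorem}[Main Result]\label{thm:main}
Fix $T>0$ and assume that $K=o(n^{7/10})$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $\TV_n\to0$ if and only if $\rho_n\to0$, and $\TV_n\to1$ if and only if $\rho_n\to\infty$.
\item[(ii)] If $K\to\infty$, then $\TV_n=\erf(\sigma_n/\sqrt8)+o(1)$.
\item[(iii)] If $K$ is fixed and $m/n^2\to\lambda\in(0,\infty)$, then $\TV_n\to\Phi_K(\lambda)\in(0,1)$.
\end{enumerate}
\end{theorem}

Since $\phi(0+)=1$, $\int_0^\infty\phi=\zeta(2)/2$ and $\int_0^\infty y\phi(y)\dd y=\zeta(3)/2$, the variance in (ii) satisfies
\[
\sigma_n^2\sim\frac23\,\frac{mK^3}{n^2}\quad\text{if }1\ll K\ll m,
\qquad
\sigma_n^2\sim\frac{\zeta(2)\zeta(3)}{T^3}\,\frac{m^4}{n^2}\quad\text{if }1\ll m\ll K.
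\]

\begin{remark}
When $m=K$, the field is indistinguishable from its limit on scales much larger than $n^{-1/2}$, and distinguishable on much smaller ones. This scale lies far above the eigenvalue spacing. When $K\ll\sqrt n$, time may be sampled more finely, up to $m\asymp n^2/K^3$. For $K=1$ we have $\sigma_n=0$, while $\Phi_1(\lambda)$ is the distance between the laws of $W_2+\sqrt{\lambda/T}\int_0^\cdot Z_2$ and $W_2$. In this case the whole signal comes from the unobserved trace $\Tr U_n^2$.
\end{remark}

\begin{remark}
The exponent $7/10$ comes from the method, and we do not determine how far it can be increased. Some condition on $K$ is needed, because $(x_k(0))_{1\le k\le K}$ has a singular law when $2K>n$.
\end{remark}

Apart from the form of the generator, our only input from random matrix theory is the following consequence of the moment identities mentioned above.

\begin{theorem}[Diaconis, Shahshahani \cite{DS}; Diaconis, Evans \cite{DE}]\label{thm:DS}
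If $a_1,\dots,a_j$ are non-zero integers with $\sum_i|a_i|\le n$, then $\E\prod_ix_{a_i}(0)=\E\prod_iZ_{a_i}(0)$.
\end{theorem}

\section{Mathematical Preliminaries}

Throughout, $n$ is large and $C$ denotes a constant that depends at most on $T$. All frequencies that occur are $O(n^{4/5})$. By Theorem \ref{thm:DS}, moments of bounded order of the traces at a single time can therefore be computed as if the traces were Gaussian.

\subsection{Unitary Brownian motion}\label{sec:UBM}

As in \cite{FS}, $U_n$ solves ${\rm d}U_n=\sqrt2\,U_n\dd B_n-U_n\dd t$, where $B_n$ is a standard Brownian motion on the skew-Hermitian matrices with scalar product $n\Tr(AB^*)$. Let $(\cF_t)$ be its filtration and $\cL$ its generator. Define the symmetric bilinear form $\Gamma$ by $\cL e^f=(\cL f+\Gamma(f,f))e^f$. For $k,l\ne0$,
\begin{equation}\label{eq:generator}
\cL x_k=-|k|x_k-\frac{|k|}{n}q_k,\qquad \Gamma(x_k,x_l)=-\frac{kl}{n}x_{k+l},\qquad\text{where } q_k=\sum_{a+b=k,\ ab>0}x_ax_b.
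\end{equation}
These are the classical cut-and-join formulas; see \cite{Levy}, or \cite[Lemma 12]{Webb} with $\beta=2$, where the generator is $n\cL$. Since $x_0=n$, on functions of $(x_k)_{k\neq0}$ we have $\cL=\cL_0+\cL_1/n$ and $\Gamma=\Gamma_0+\Gamma_1/n$, where $\partial_k=\partial/\partial x_k$ and
\begin{align*}
\cL_0&=\sum_k\big(k^2\partial_k\partial_{-k}-|k|x_k\partial_k\big),&
\Gamma_0(f,g)&=\sum_kk^2\,\partial_kf\,\partial_{-k}g,\\
\cL_1&=-\sum_k|k|q_k\partial_k-\sum_{k+l\ne0}kl\,x_{k+l}\partial_k\partial_l,&
\Gamma_1(f,g)&=-\sum_{k+l\ne0}kl\,x_{k+l}\,\partial_kf\,\partial_lg.
\end{align*}
The operator $\cL_0$ is the generator of $Z$. Wick's formula gives
\begin{equation}\label{eq:q}
\E|q_k|^2=2\sum_{a+b=k,\ ab>0}ab\le|k|^3 .
\end{equation}

\subsection{Innovations}\label{sec:innovations}

Let $I=\{k\in\mathbb Z:0<|k|\le K\}$ and $E_K=\{y\in\mathbb C^I:y_{-k}=\overline{y_k}\}$. This is a real Euclidean space for $\langle y,y'\rangle=\sum_{k\in I}\overline{y_k}y'_k$. Its standard Gaussian measure $\gamma$ has $\int y_k\overline{y_l}\dd\gamma=1_{k=l}$. For a time step $\tau>0$, put
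\[
r_k=e^{-|k|\tau},\qquad s_k=\sqrt{|k|(1-r_k^2)},\qquad d_k=\sqrt{2\tau}\,\frac{kr_k}{s_k}=\sgn(k)\sqrt{\phi(|k|\tau)}.
\]
As $\phi(y)=e^{-y}y/\sinh y$, we have $d_k^2<e^{-|k|\tau}$. With $N_\tau=\min(K,1/\tau)$, we will often use that for each fixed $j\ge0$,
\begin{equation}\label{eq:sum}
\sum_{\ell=1}^{4K}\ell^je^{-\ell\tau/2}=O(N_\tau^{j+1}).
\end{equation}

The \emph{innovation} of a step from $x$ to $y$ is the vector $\xi\in E_K$ given by $\xi_k=(y_k-r_kx_k)/s_k$. For the process $Z$, it has law $\gamma$ and is independent of the past. For the traces, we will show that its conditional law is close to $\cN(v,1+A)$, where
\begin{equation}\label{eq:theta}
v_k=-\sqrt{\frac\tau2}\,\frac{|d_k|\,q_k}{n},\qquad A_{kl}=d_kd_lJ_{kl},\qquad J_{kl}=\frac{x_{k-l}}{n}1_{k\ne l}\qquad(k,l\in I).
\end{equation}
We write $\vartheta(x)=(v,A)$. This pair is defined for every $x\in E_{2K}$, and $A$ is a symmetric traceless operator on $E_K$. If the $x_k$ are the traces of powers of a unitary matrix, then $1+J$ is a Gram matrix. Since $d_k^2<1$, the operator $1+A$ is then positive definite.

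\subsection{The Hellinger distance}

Let $H(P,Q)^2=\int(\sqrt{{\rm d}P}-\sqrt{{\rm d}Q})^2$. We recall that $H$ is a metric with $H^2\le2d_{\TV}$. It does not increase under measurable maps and is lower semicontinuous for weak convergence, and $H^2$ is jointly convex.

The first lemma is a form of the Hellinger process bounds of Kabanov, Liptser and Shiryaev \cite{KLS}. We include its short proof.

\begin{lemma}\label{lem:chain}
Let $(Y_j)_{0\le j\le m}$ be random vectors adapted to a filtration $(\mathcal G_j)$, with $\mathcal G_{-1}$ trivial. Let $P'$ be a law on such sequences, with successive conditional laws $P'_j(\,\cdot\,|y_0,\dots,y_{j-1})$. Then $d_{\TV}(\Law(Y),P')\le6\sqrt h$, where
\[
h=\sum_{j=0}^m\E\, H\big(\Law(Y_j|\mathcal G_{j-1}),\,P'_j(\,\cdot\,|Y_0,\dots,Y_{j-1})\big)^2.
\]
\end{lemma}

\begin{proof}
We may assume that $h\le1$ and, by convexity, that the filtration is that of $Y$. Let $f_j$ and $f'_j$ be densities of the two conditional laws with respect to their sum, let $h_j$ be their squared Hellinger distance, and put $\eta_j=(f'_j/f_j)^{1/2}(Y_j)$. Then
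\[
\E[\eta_j|\mathcal G_{j-1}]=1-h_j/2,\qquad \E[(\eta_j-1)^2|\mathcal G_{j-1}]\le h_j.
\]
Stop the product $\eta_0\cdots\eta_j$ when it first exceeds $2$, and call the final value $\Pi$. In the Doob decomposition of $\Pi-1$, the martingale has second moment at most $4h$, and the predictable part has $L^1$ norm at most $h$. Hence
\[
d_{\TV}(\Law(Y),P')=\E(1-\eta_0^2\cdots\eta_m^2)_+\le2\E|\Pi-1|\le4\sqrt h+2h.\qedhere
\]
\end{proof}

For a pair $\vartheta=(v,A)$, with $v\in E_K$ and $A$ symmetric and traceless, define
\[
S_\vartheta(\xi)=\langle v,\xi\rangle+\tfrac12\langle\xi,A\xi\rangle,\qquad
|\vartheta|^2=|v|^2+\tfrac12\Tr A^2,\qquad
\gamma_\vartheta=\frac{(1+S_\vartheta/2)^2}{1+|\vartheta|^2/4}\,\gamma .
\]
The map $\vartheta\mapsto S_\vartheta$ is a linear isometry into the centred functions of $L^2(\gamma)$, so $\gamma_\vartheta$ is a probability measure. Gaussian hypercontractivity gives $\|S_\vartheta\|_{L^4(\gamma)}\le3|\vartheta|$.

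\begin{lemma}\label{lem:tilt}
We have $H(\gamma_\vartheta,\gamma_{\vartheta'})\le|\vartheta-\vartheta'|/2$. If $1+A>0$, then $H(\cN(v,1+A),\gamma_\vartheta)\le C|\vartheta|^2$.
\end{lemma}

\begin{proof}
The function $1+S_\vartheta/2$ has norm at least $1$ in $L^2(\gamma)$. Normalising such functions and taking absolute values are both $1$-Lipschitz, which proves the first claim.

For the second we may assume $|\vartheta|\le1/4$. The density $f$ of $\cN(v,1+A)$ with respect to $\gamma$ satisfies
\begin{align*}
\int f^2\dd\gamma&=\det(1-A^2)^{-1/2}e^{\langle v,(1-A)^{-1}v\rangle}=1+|\vartheta|^2+\langle v,Av\rangle+O(|\vartheta|^4),\\
\int fS_\vartheta\dd\gamma&=|\vartheta|^2+\tfrac12\langle v,Av\rangle .
\end{align*}
So $g=f-1-S_\vartheta$ has $\|g\|_{L^2(\gamma)}\le C|\vartheta|^2$. The inequality $|\sqrt{1+y}-1-y/2|\le\min(y^2,|y|)$, valid for $y\ge-1$, gives $|\sqrt f-1-S_\vartheta/2|\le C(S_\vartheta^2+|g|)$. The right side has $L^2(\gamma)$ norm $O(|\vartheta|^2)$. Normalising $1+S_\vartheta/2$ changes it by $O(|\vartheta|^2)$, and taking its absolute value can only bring it closer to $\sqrt f$.
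\end{proof}

\section{Proof of the main result Theorem \ref{thm:main}}

We call the modes $|k|\le K$ \emph{observed} and the modes $K<|k|\le2K$ \emph{hidden}. The hidden modes affect the observed ones through $A$. They are in turn affected by the modes up to $4K$, and so on. Using Proposition \ref{prop:step} below, we first cut this hierarchy, by showing that the hidden modes may be replaced by exact Ornstein--Uhlenbeck processes. The resulting Markov chain has an explicit likelihood ratio. We compute its limit when $\rho_n$ is bounded and integrate out the hidden modes. The case $\rho_n\to\infty$ then follows by discarding sampling times.\\

For this last step it is convenient to allow, in the whole section, any mesh $\Delta$ with $m\Delta\to T$. The quantities of Section \ref{sec:innovations} are taken with $\tau=\Delta$. Put $N=N_\Delta\asymp\min(m,K)$ and $\varepsilon^2=N^3/n^2$, so that $m\varepsilon^2\asymp\rho_n$. We note that
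\begin{equation}\label{eq:regime}
\rho_n=O(1)\quad\Longrightarrow\quad N=O(\sqrt n),\qquad\varepsilon\to0,\qquad m(K^5+KN^5)=o(n^4).
\end{equation}
Indeed, $N^4\le CmN^3=O(n^2)$, and so $mKN^5=O(Kn^3)$. If $K\le m$, then $mK^5=O(n^2K^2)$. If $K>m$, then $m=O(\sqrt n)$, and $mK^5=o(n^4)$ because $K=o(n^{7/10})$.

Split $\vartheta=\vartheta^{\obs}+\vartheta^{\hid}$, where $\vartheta^{\hid}$ consists of the entries $A_{kl}$ with $|k-l|>K$. The two parts are orthogonal. The first depends only on the observed modes, and the second only on the hidden ones. With $w_c=\sum_{k,l\in I,\,k-l=c}d_k^2d_l^2$, we have
\begin{equation}\label{eq:norms}
|\vartheta^{\obs}|^2=\frac1{n^2}\sum_{c=1}^K\big(\Delta d_c^2|q_c|^2+w_c|x_c|^2\big),\qquad
|\vartheta^{\hid}|^2=\frac1{n^2}\sum_{c=K+1}^{2K}w_c|x_c|^2.
\end{equation}
If $k-l=c$, then $d_k^2d_l^2\le e^{-c\Delta/2}e^{-|k|\Delta/2}$. By \eqref{eq:sum} we get $w_c\le CNe^{-c\Delta/2}$, and therefore
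\begin{equation}\label{eq:w}
\max_{c\le2K}cw_c\le CN^2,\qquad\sum_{c\le2K}cw_c\le CN^3.
\end{equation}

\begin{lemma}\label{lem:moments}
Whether $\vartheta$ is evaluated at $x(t)$ or at $Z(t)$, we have $\E|\vartheta|^4\le C\varepsilon^4$ and $m\E|\vartheta^{\obs}|^2=\sigma_n^2$. Moreover $\sigma_n^2\le C\rho_n$, and $\sigma_n^2\ge\rho_n/C$ if $N\ge2$.
\end{lemma}

\begin{proof}
From \eqref{eq:q}, \eqref{eq:sum}, \eqref{eq:norms} and \eqref{eq:w}, we get $\E|\vartheta|^2\le C(\Delta N^4+N^3)/n^2\le C\varepsilon^2$. The fourth moment bound follows from Minkowski's inequality in \eqref{eq:norms} and hypercontractivity.

Write $\phi_a=\phi(a\Delta)$. The pairs $(k,l)\in I^2$ with $0<k-l\le K$ are $(a,-b)$, $(a+b,b)$ and $(-a,-a-b)$, where $a,b\ge1$ and $a+b\le K$. Hence
\[
n^2\,\E|\vartheta^{\obs}|^2=\sum_{a+b\le K}\Big((a+b)\phi_a\phi_b+\phi_{a+b}\big(2\Delta ab+a\phi_b+b\phi_a\big)\Big).
\]
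The second term in the sum equals the first, by the identity $1+\frac1{y-1}+\frac1{y'-1}=\frac{yy'-1}{(y-1)(y'-1)}$ with $y=e^{2a\Delta}$ and $y'=e^{2b\Delta}$. This gives the formula for $\sigma_n^2$, and with it the upper bound. For the lower bound, keep the terms $a+b\le N$ in \eqref{eq:sigma}, for which $\phi_a,\phi_b\ge\phi(1)$.
\end{proof}

We now define the likelihood ratio, as a function of the Gaussian process $Z$. Let $\xi_j\in E_K$ be the innovation of $Z$ from $t_j$ to $t_{j+1}$, and put
\[
\vartheta_j=\vartheta(Z(t_j)),\qquad S_j=S_{\vartheta_j}(\xi_j),\qquad
\Lambda_n=\prod_{j=0}^{m-1}\frac{(1+S_j/2)^2}{1+|\vartheta_j|^2/4}.
\]
Let $\cO_n$ be the $\sigma$-field generated by the observed sample $(Z_k(t_j))_{k\in I,\,0\le j\le m}$.

\begin{lemma}\label{lem:reduction}
We have
\[
\Big|\TV_n-\tfrac12\E\big|\E[\Lambda_n|\cO_n]-1\big|\Big|\le\frac{C\sqrt{m(K^5+KN^5)}}{n^2}.
\]
\end{lemma}

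\begin{proof}
Let $P'$ be the law of the $E_{2K}$-valued sequence $(Z(t_j))_{j\le m}$, weighted by $\Lambda_n$. It is a Markov chain started from $\Law(Z(0))$. From the state $x$, its observed and hidden innovations have the joint law $\gamma_{\vartheta(x)}\otimes\gamma^{\hid}$, where $\gamma^{\hid}$ is standard Gaussian. The observed marginal of $P'$ has density $\E[\Lambda_n|\cO_n]$. It is therefore enough to construct a sequence $Y$ whose observed modes are the traces $x_k(t_j)$, and whose law is within the stated distance of $P'$.

\emph{Construction.} Let $\eta_j=(\eta_j^{\obs},\eta_j^{\hid})\in E_{2K}$ be the innovation of the traces from $t_j$ to $t_{j+1}$. Let $(v_j^+,A_j^+)$ be the pair \eqref{eq:theta} at $x(t_j)$, with $2K$ in place of $K$. In block form, with the index $j$ omitted,
\[
v^+=(v,v^{\hid}),\qquad A^+=\begin{pmatrix}A&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad (v,A)=\vartheta(x(t_j)).
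\]
If $\|A^+\|_{\op}\le1/2$, put $\Sigma=1+A_{22}-A_{21}(1+A)^{-1}A_{12}\ge1/2$ and
\[
\eta_j'=\Sigma^{-1/2}\big(\eta_j^{\hid}-v^{\hid}-A_{21}(1+A)^{-1}(\eta_j^{\obs}-v)\big).
\]
The affine map $\eta_j\mapsto(\eta_j^{\obs},\eta'_j)$ then sends $\cN(v^+,1+A^+)$ to $\cN(v,1+A)\otimes\gamma^{\hid}$. Otherwise put $\eta'_j=\eta_j^{\hid}-v^{\hid}$. This second case has probability $O(\varepsilon^4)$, by Lemma \ref{lem:moments} for $2K$ modes. In both cases
\begin{equation}\label{eq:M}
\eta_j^{\hid}-\eta'_j=v_j^{\hid}+M_j(\eta_j-v_j^+),\qquad\|M_j\|_{\op}\le C\min(1,\|A_j^+\|_{\op}),
\end{equation}
where the operator $M_j$ is $\cF_{t_j}$-measurable. For observed $k$ put $Y_{j,k}=x_k(t_j)$. For hidden $k$ put $Y_{0,k}=x_k(0)$ and $Y_{j+1,k}=r_kY_{j,k}+s_k\eta'_{j,k}$.

\emph{The hidden modes change little.} For hidden $k$, let $e_{j,k}=(x_k(t_j)-Y_{j,k})/\sqrt{|k|}$. Then
\[
e_j=\sum_{i<j}D_{j-1-i}(\eta_i^{\hid}-\eta'_i),
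\]
where $D_i$ is diagonal with entries $r_k^i\sqrt{1-r_k^2}$. With $\delta=1-r_K$, we have $\|D_i\|_{\op}\le2r_K^i\sqrt\delta$. Hence $\sum_i\|D_i\|_{\op}\le2\delta^{-1/2}$ and $\sum_i\|D_i\|_{\op}^2\le4$.

By \eqref{eq:generator} and variation of constants, $\eta_i=\alpha_i+\beta_i$, where
\[
\alpha_{i,k}=-\frac{|k|}{ns_k}\int_{t_i}^{t_{i+1}}e^{-|k|(t_{i+1}-t)}q_k(t)\dd t
\]
and $\beta_i$ is a martingale increment. Since $\Gamma(x_k,x_{-k})=k^2$, we have $\E[|\beta_{i,k}|^2|\cF_{t_i}]=1$. By \eqref{eq:q}, both $\E|\alpha_{i,k}|^2$ and $\E|v^+_{i,k}|^2$ are at most $(1-r_k)k^2/n^2\le2\delta k^2/n^2$ for $|k|\le2K$. So \eqref{eq:M} is the sum of a term with second moment at most $C\delta K^3/n^2$ and of the martingale increment $M_j\beta_j$, whose second moment is at most $CK\varepsilon^2$. The triangle inequality for the former and orthogonality for the latter give $\E|e_j|^2\le C(K^3+KN^3)/n^2$. Since $\vartheta^{\hid}$ is linear, \eqref{eq:norms} and \eqref{eq:w} yield
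\begin{equation}\label{eq:thetaY}
\E|\vartheta(x(t_j))-\vartheta(Y_j)|^2\le\frac{CN^2}{n^2}\,\E|e_j|^2\le\frac{C(K^5+KN^5)}{n^4}.
\end{equation}

\emph{Conclusion.} Apply Proposition \ref{prop:step} with $2K$ modes, followed by the affine map above. Together with Lemma \ref{lem:tilt}, this gives
\[
\E\, H\Big(\Law\big(\eta_j^{\obs},\eta'_j\,\big|\,\cF_{t_j}\big),\ \gamma_{\vartheta(Y_j)}\otimes\gamma^{\hid}\Big)^2
\le C\Big(\frac{K^5}{n^4}+\varepsilon^4+\E|\vartheta(x(t_j))-\vartheta(Y_j)|^2\Big).
\]
By \eqref{eq:thetaY} and $N\le K$, the right side is at most $C(K^5+KN^5)/n^4$. The same proposition gives $H(\Law(Y_0),\Law(Z(0)))^2\le CK^5/n^4$. Lemma \ref{lem:chain} completes the proof.
\end{proof}

To integrate out the hidden modes, we use replicas. Let $Z^{(1)},Z^{(2)},\dots$ have the same observed modes as $Z$ and independent copies of its hidden modes. Let $\Lambda_n^{(i)}$ be the value of $\Lambda_n$ for $Z^{(i)}$.

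\begin{lemma}\label{lem:replica}
Suppose that $(\Lambda_n^{(i)})_{i\ge1}$ converges in finite-dimensional distributions to $(\Lambda^{(i)})_{i\ge1}$, where the $\Lambda^{(i)}$ have mean one and are conditionally i.i.d.\ given a $\sigma$-field $\cO$. Then
\[
\E\big|\E[\Lambda_n|\cO_n]-1\big|\longrightarrow\E\big|\E[\Lambda^{(1)}|\cO]-1\big|.
\]
\end{lemma}

\begin{proof}
The $\Lambda_n$ and their limit are non-negative with mean one, so the $\Lambda_n$ are uniformly integrable. Thus $\E|R^{-1}\sum_{i\le R}\Lambda_n^{(i)}-1|\to\E|R^{-1}\sum_{i\le R}\Lambda^{(i)}-1|$ for each $R$. Truncation at a level $L$ gives
\[
\E\Big|\frac1R\sum_{i\le R}\Lambda_n^{(i)}-\E[\Lambda_n|\cO_n]\Big|\le\frac L{\sqrt R}+2\E[\Lambda_n1_{\Lambda_n>L}],
\]
and the same bound holds for the limit. Let $n$, then $R$, then $L$ tend to infinity.
\end{proof}

Suppose now that $\rho_n$ is bounded. By Lemma \ref{lem:moments} and \eqref{eq:regime},
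\begin{equation}\label{eq:lyapunov}
\sum_j\E S_j^2=O(1),\qquad\sum_j\E\big(S_j^4+|\vartheta_j|^4\big)\le Cm\varepsilon^4\to0.
\end{equation}
Hence $\max_j|S_j|$, $\sum_j|S_j|^3$ and the martingale $\sum_j(S_j^2-|\vartheta_j|^2)$ tend to zero in probability. Expanding the logarithm, we obtain
\begin{equation}\label{eq:log}
\log\Lambda_n=\sum_jS_j-\frac12\sum_j|\vartheta_j|^2+o_{\mathbb P}(1).
\end{equation}

\begin{lemma}\label{lem:many}
If $\rho_n=O(1)$, $N\to\infty$ and $\sigma_n\to\sigma$, then $\TV_n\to\erf(\sigma/\sqrt8)$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that $m\E|\vartheta^{\hid}|^2$ converges to some $\tilde\sigma^2$. We first show that, at a fixed time, $|\vartheta^{\obs}|^2$ and the scalar products $\langle\vartheta^{\hid,(i)},\vartheta^{\hid,(i')}\rangle$, including those with $i=i'$, have variance $O(\varepsilon^4/N)$.

The parts involving $w_c$ are sums of independent terms. By \eqref{eq:w}, their variance is at most $Cn^{-4}\sum_cc^2w_c^2\le CN^5/n^4$. For the remaining part, expand $\operatorname{Cov}(|q_c|^2,|q_{c'}|^2)$ by Wick's formula, and put $\ell=c+c'$. A contributing pairing joins the four factors $q_c,\overline{q_c},q_{c'},\overline{q_{c'}}$ in one of two ways. It may form a single cycle, which leaves at most one free index. Or it may form two double edges, which forces $c=c'$ and leaves two free indices. Each of the four pairs has weight at most $\ell$, so the covariance is at most $C\ell^5(1+\ell1_{c=c'})$. By \eqref{eq:sum}, the variance of $n^{-2}\Delta\sum_cd_c^2|q_c|^2$ is at most $C\Delta^2N^7/n^4\le CN^5/n^4$, as claimed.

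Summing any of these quantities over $j$ gives a random variable with standard deviation $O(m\varepsilon^2/\sqrt N)=o(1)$. Fix $R$, and consider the martingale with increments
\[
\big(S_{\vartheta_j^{\obs}}(\xi_j),\ S_{\vartheta_j^{\hid,(1)}}(\xi_j),\dots,S_{\vartheta_j^{\hid,(R)}}(\xi_j)\big),\qquad0\le j<m.
\]
Observed and hidden parts are orthogonal, and the scalar product of two different hidden replicas is centred. So the predictable covariance matrix converges in probability to $\operatorname{diag}(\sigma^2,\tilde\sigma^2,\dots,\tilde\sigma^2)$. The sum of the fourth moments of the increments tends to zero, as in \eqref{eq:lyapunov}. The martingale central limit theorem \cite[Chapter 3]{HH} and \eqref{eq:log} show that the $\Lambda_n^{(i)}$ converge jointly to
\[
\Lambda^{(i)}=e^{\sigma G-\sigma^2/2}\,e^{\tilde\sigma G_i-\tilde\sigma^2/2},
\]
where $G,G_1,G_2,\dots$ are independent standard real Gaussians. By Lemmas \ref{lem:reduction} and \ref{lem:replica} and by \eqref{eq:regime},
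\[
\TV_n\to\tfrac12\E|e^{\sigma G-\sigma^2/2}-1|=\erf(\sigma/\sqrt8).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
If $K$ is fixed and $m/n^2\to\lambda\in(0,\infty)$, then $\TV_n\to\Phi_K(\lambda)$. Moreover $0<\Phi_K(\lambda)<1$, and $\Phi_K(\lambda)\to1$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
Here $m\E|v|^2=O(n^{-2})$ and $d_k\to\sgn(k)$. In particular, $w_c$ tends to the number of pairs $(k,l)\in I^2$ with $k-l=c$, which is $\nu_c$. Up to an error tending to zero in $L^2$,
\[
\sum_jS_j=\frac1n\sum_{c=1}^{2K}\sum_j\Re\big(\overline{Z_c(t_j)}\,\chi_{j,c}\big),\qquad
\chi_{j,c}=\sum_{k,l\in I,\ k-l=c}\sgn(kl)\,\xi_{j,k}\overline{\xi_{j,l}}.
\]
The vectors $(\xi_j,\chi_j)$ are i.i.d.\ and centred, their law does not depend on $n$, and $\E|\chi_{j,c}|^2=2\nu_c$. The rotation $\xi_k\mapsto e^{ik\theta}\xi_k$ preserves $\gamma$ and multiplies $\chi_c$ by $e^{ic\theta}$. So the real and imaginary parts of the $\chi_{j,c}$ are uncorrelated, with variances $\nu_c$. By parity they are also uncorrelated with $\xi_j$.

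The observed sample is a linear function of $Z(0)$ and the $\xi_j$, and the hidden replicas are independent of these variables. Since $1/(n^2\Delta)\to\lambda/T$, Lindeberg's theorem shows that the processes $n^{-1}\sum_{t_j<t}\chi_{j,c}$ converge to $\kappa_cW_c(t)$ in finite-dimensional distributions. This convergence holds jointly with the sampled processes $Z^{(i)}$, and $W$ is independent of the $Z^{(i)}$ in the limit.

Freezing $Z_c$ on time blocks of length $h$ changes $\sum_jS_j$ and $\sum_j|\vartheta_j|^2$ by $O(\sqrt h)$ in $L^1$, uniformly in $n$. The frozen sums depend on finitely many values of the processes above. Letting $n\to\infty$ and then $h\to0$ in \eqref{eq:log}, we see that the $\Lambda_n^{(i)}$ converge jointly to
\[
\Lambda^{(i)}=\exp\sum_{c=1}^{2K}\Big(\kappa_c\Re\int_0^T\overline{Z_c^{(i)}}\dd W_c-\frac{\kappa_c^2}2\int_0^T|Z_c^{(i)}|^2\dd t\Big).
\]
Let $\cO$ be generated by $W$ and the observed modes. Apply the Cameron--Martin formula conditionally on $Z^{(1)}$. It shows that $\E\Lambda^{(1)}=1$, and that $\E[\Lambda^{(1)}|\cO]$ is the density of the first law in \eqref{eq:experiment} with respect to the second. Lemmas \ref{lem:reduction} and \ref{lem:replica} now give $\TV_n\to\Phi_K(\lambda)$.

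The existence of this density gives $\Phi_K(\lambda)<1$. Since $\nu_{2K}=1$, the variable $W_{2K}(T)+\kappa_{2K}\int_0^TZ_{2K}$ is a centred Gaussian whose variance exceeds that of $W_{2K}(T)$ and diverges with $\lambda$. This proves the other two claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (iii) is Lemma \ref{lem:few}. For (i) and (ii), it suffices to consider subsequences along which $\rho_n\to\rho\in[0,\infty]$, $\sigma_n\to\sigma\in[0,\infty]$, and $K$ is either constant or tends to infinity.

If $\rho=0$, then $\sigma=0$. Also $\Lambda_n\to1$ in probability by \eqref{eq:log}, and hence in $L^1$ because $\E\Lambda_n=1$. Lemma \ref{lem:reduction} gives $\TV_n\to0$.

If $0<\rho<\infty$, then $m\to\infty$. When $K\to\infty$ we have $N\to\infty$, so $\rho/C\le\sigma^2\le C\rho$, and Lemma \ref{lem:many} applies. When $K$ is constant, Lemma \ref{lem:few} applies with $\lambda=\rho/K^3$. In both cases $\TV_n$ has a limit in $(0,1)$.

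If $\rho=\infty$, fix $L>0$ and let $m'$ be the least positive integer with $m'\min(m',K)^3\ge Ln^2$. The function $m\mapsto m\min(m,K)^3$ is increasing, and its ratio to $m^4$ is non-increasing. Hence $m'\to\infty$, $m'\min(m',K)^3/n^2\to L$ and $m/m'\to\infty$. Keep only the times $j\Delta'$, $0\le j\le m'$, where $\Delta'=\lfloor m/m'\rfloor\Delta$. This cannot increase the total variation distance, and $m'\Delta'\to T$. By the previous case, $\liminf\TV_n$ is at least $\erf(\sqrt{L/C})$ if $K\to\infty$, and at least $\Phi_K(L/K^3)$ if $K$ is constant. Letting $L\to\infty$ gives $\TV_n\to1$. If $K\to\infty$, we also have $\sigma=\infty$ by Lemma \ref{lem:moments}, in agreement with (ii).
\end{proof}

\begin{remark}
In Lemma \ref{lem:many}, the statistic $\sum_jS_{\vartheta_j^{\obs}}(\xi_j)$ is an explicit cubic polynomial in the observations, and it converges to $\sigma G$ jointly with $\Lambda_n$. If $\sigma>0$, the probabilities that it exceeds $\sigma^2/2$ under the two laws therefore differ by $\erf(\sigma/\sqrt8)+o(1)$. This is an asymptotically optimal test.
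\end{remark}

\section{A Gaussian approximation of the transition law}

In this section we prove the estimate used in Lemma \ref{lem:reduction}. The proof does not rely on Section 3.

\begin{proposition}\label{prop:step}
Let $K\le n^{4/5}$ and $0<\Delta\le n$. Let $\eta\in E_K$ be the innovation of the traces from time $0$ to time $\Delta$, and let $(v,A)=\vartheta(x(0))$ with $\tau=\Delta$. Then, for an absolute constant $C$,
\[
\E\,H\big(\Law(\eta\,|\,U_n(0)),\ \cN(v,1+A)\big)^2\le\frac{CK^5}{n^4}.
\]
The same bound holds for $H\big(\Law(x_k(0))_{k\in I},\Law(Z_k(0))_{k\in I}\big)^2$.
\end{proposition}

We interpolate between the two laws, by running the true process up to an intermediate time and using the Gaussian approximation for the remaining time. This is the idea of the parametrix method (see e.g.\ \cite{KM}), and it is related to the martingale proof of entropic central limit theorems in \cite{EMZ}. The feature special to our setting is the cancellation in Lemma \ref{lem:cancel}.

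Let $g_\tau(x,y)$ be the density of the vector $y\in E_K$ whose innovation from $x$, for the step $\tau$, has law $\cN(v,1+A)$. For $z\in\mathbb C^I$, put $u_k=kr_kz_k$. The definitions \eqref{eq:theta} amount to
\[
\int e^{\sum_kz_ky_k}g_\tau(x,y)\dd y=e^{\psi},\qquad\psi=\psi_0-\frac\tau nV,\qquad V=V_1+V_2,
\]
where, with all sums over $I$,
\[
\psi_0=\sum_k\Big(r_kz_kx_k+\frac{s_k^2}2z_kz_{-k}\Big),\qquad
V_1=\sum_k\sgn(k)u_kq_k,\qquad V_2=\sum_{k+l\ne0}u_ku_lx_{k+l}.
\]

\begin{lemma}\label{lem:cancel}
We have $(\cL-\partial_\tau)e^\psi=\mathcal R_\tau(x,z)e^\psi$, where
\[
\mathcal R_\tau=-\frac\tau{n^2}\big(\cL_1V+2\Gamma_1(\psi_0,V)\big)+\frac{\tau^2}{n^2}\Gamma(V,V).
\]
\end{lemma}

\begin{proof}
We have $\cL_0\psi_0+\Gamma_0(\psi_0,\psi_0)=\partial_\tau\psi_0$ and $\cL_1\psi_0+\Gamma_1(\psi_0,\psi_0)=-V$. Expanding $\cL\psi+\Gamma(\psi,\psi)-\partial_\tau\psi$ therefore gives the stated expression plus
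\[
\frac\tau n\big((\partial_\tau-\cL_0)V-2\Gamma_0(\psi_0,V)\big).
\]
We show that this term vanishes. Since $\partial_\tau u_k=-|k|u_k$ and $\cL_0q_k=-|k|q_k$, we have $(\partial_\tau-\cL_0)V_1=0$. Next, $\Gamma_0(\psi_0,f)=\sum_{l\in I}lu_l\partial_{-l}f$. The derivative $\partial_{-l}q_k$ equals $2x_{k+l}$ if $kl<0$ and $|l|<|k|$, and is zero otherwise. Thus
\[
(\partial_\tau-\cL_0)V_2=\sum_{k+l\ne0}\big(|k+l|-|k|-|l|\big)u_ku_lx_{k+l}
=-4\sum_{\substack{kl<0\\|l|<|k|}}|l|\,u_ku_lx_{k+l}=2\Gamma_0(\psi_0,V_1).
\]
Finally, $\Gamma_0(\psi_0,V_2)=\sum_{j+k+l=0}j\,u_ju_ku_l$, which is zero by symmetry in $j,k,l\in I$.
\end{proof}

By uniqueness of Laplace transforms, $(\cL-\partial_\tau)g_\tau=\mathcal R_\tau(x,-\partial_y)g_\tau$. We measure this error by
\[
\mathcal E_\tau(x)=\int\frac{|(\cL-\partial_\tau)g_\tau(x,y)|^2}{g_\tau(x,y)}\dd y.
\]

\begin{lemma}\label{lem:error}
For $K\le n^{4/5}$ and every $\tau>0$, under Haar measure,
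\[
\E\big[\mathcal E_\tau(x)1_{\|J\|_{\op}\le1/2}\big]\le\frac{CN_\tau^6}{\tau n^4}.
\]
\end{lemma}

\begin{proof}
For $\mathbf k\in I^{\mathsf r}$, write $\ell=\sum_i|k_i|$. We say that an expression has type $(\mathsf r,\mathsf d,\mathsf g)$ if it is of the form
\[
\sum_{\mathbf k\in I^{\mathsf r}}u_{k_1}\cdots u_{k_{\mathsf r}}F_{\mathbf k},\qquad
F_{\mathbf k}=\sum_{\mathbf a}c_{\mathbf k,\mathbf a}\,x_{a_1}\cdots x_{a_{\mathsf d}},\qquad|c_{\mathbf k,\mathbf a}|\le C\ell^{\mathsf g}.
\]
Here the coefficients are deterministic, and the inner sum is over $0<|a_i|\le\ell$ with $\sum a_i=\sum k_i$. For $\mathsf d=0$ this means that $F_{\mathbf k}$ is a constant which vanishes unless $\sum k_i=0$. We have
\[
\cL_1q_k=-2\sum_{a+b=k,\ ab>0}\big(|a|q_ax_b+ab\,x_k\big),\qquad
\Gamma_1(\psi_0,f)=-\sum_{l\in I}\sum_{a\ne-l}a\,u_lx_{l+a}\partial_af.
\]
From these formulas and the definitions in Section \ref{sec:UBM}, we read off the types of the terms of $n^2\mathcal R_\tau$, each of which carries a prefactor $\tau^{\mathsf e}$. In the last row we use $\ell\le4K\le n$.
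\[
\begin{array}{l|c|l}
\text{terms}&\mathsf e&\text{types}\\\hline
\cL_1V_1&1&(1,3,1)\text{ and }(1,1,3)\\
\cL_1V_2,\ \Gamma_1(\psi_0,V_1)&1&(2,2,1)\\
\Gamma_1(\psi_0,V_2)&1&(3,1,1)\\
\Gamma_0(V_1,V_1),\ \Gamma_0(V_1,V_2),\ \Gamma_0(V_2,V_2)&2&(2,2,2),\ (3,1,2),\ (4,0,2)\\
\frac1n\Gamma_1(V_1,V_1),\ \frac1n\Gamma_1(V_1,V_2),\ \frac1n\Gamma_1(V_2,V_2)&2&(2,3,1),\ (3,2,1),\ (4,1,1)
\end{array}
\]
In every case $\mathsf r+\mathsf d+\mathsf g=4+\mathsf e$ and $\mathsf r\le2\mathsf e+1$.

Expand $\E|F_{\mathbf k}|^2$ by Wick's formula. A pairing has $\mathsf d$ pairs, each with one index and with weight at most $\ell$. If some pair joins $F_{\mathbf k}$ to $\overline{F_{\mathbf k}}$, the constraint on $\sum a_i$ determines one of these indices. If no pair does, the constraint forces $\sum k_i=0$. Hence
\begin{equation}\label{eq:F}
\E|F_{\mathbf k}|^2\le C\ell^{2\mathsf g+2\mathsf d-1}\big(1+\ell\,1_{\sum k_i=0}\big).
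\end{equation}

If $g$ is a Gaussian density on $E_K$ with covariance at least $1/2$, then orthogonality of Hermite polynomials gives
\[
\int\Big|\sum_{\mathbf k}c_{\mathbf k}\,\partial_{\xi_{k_1}}\cdots\partial_{\xi_{k_{\mathsf r}}}g\Big|^2\frac{{\rm d}\xi}{g}\le2^{\mathsf r}\,\mathsf r!\sum_{\mathbf k}|c_{\mathbf k}|^2.
\]
We apply this in the innovation variable $\xi$, whose covariance is $1+A\ge1/2$ when $\|J\|_{\op}\le1/2$. The substitution $z_k\mapsto-\partial_{y_k}$ turns $u_k$ into $-(2\tau)^{-1/2}d_k\partial_{\xi_k}$. Each term of the table therefore contributes at most
\[
Cn^{-4}\tau^{2\mathsf e-\mathsf r}\sum_{\mathbf k\in I^{\mathsf r}}e^{-\ell\tau}\,\E|F_{\mathbf k}|^2.
\]
There are $O(\ell^{\mathsf r-1})$ indices $\mathbf k$ with a given $\ell$, and $O(\ell^{\mathsf r-2})$ of them have sum zero. By \eqref{eq:F} and \eqref{eq:sum}, the contribution is at most
\[
Cn^{-4}\tau^{2\mathsf e-\mathsf r}N_\tau^{2\mathsf g+2\mathsf d+\mathsf r-1}=C(\tau N_\tau)^{2\mathsf e+1-\mathsf r}\,\frac{N_\tau^6}{\tau n^4}.
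\]
Since $\tau N_\tau\le1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:exit}
Let $K\le n^{4/5}$, and let $t_*$ be the first time at which $\|J(t)\|_{\op}\ge1/2$. Then $\mathbb P(t_*\le n)\le Cn^{-4}$.
\end{lemma}

\begin{proof}
Let $F(t,\theta)=\sum_{0<|k|\le2K}x_k(t)e^{-ik\theta}$. The matrix $J(t)$ is a principal submatrix of the Toeplitz matrix with symbol $F(t,\cdot)/n$, so $\|J(t)\|_{\op}\le\sup_\theta|F(t,\theta)|/n$. By Theorem \ref{thm:DS}, $\E|F(t,\theta)|^{80}\le CK^{80}$, and hence $\mathbb P(|F(t,\theta)|>n/4)\le Cn^{-16}$. Outside an event of probability $O(n^{-5})$, we thus have $|F|\le n/4$ at all $O(n^{11})$ points of a grid of mesh $n^{-5}$ in $[0,n]\times[0,2\pi]$.

The bound $|\partial_\theta F|\le Cn^3$ always holds. By \eqref{eq:generator}, for $|k|\le2K$ the drift of $x_k$ is bounded by $Cn^3$, and the brackets of its real and imaginary parts grow at rate at most $Cn^2$. By the exponential martingale inequality, outside an event of probability $O(e^{-n})$, none of these $x_k$ moves by more than $1$ during any time step of the grid. Off the two events, $|F|\le n/4+4K+1<n/2$ everywhere.
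\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Write $\E_0$ and $\mathbb P_0$ for conditioning on $U_n(0)$. For $0\le t<\Delta$, define the positive probability density
\[
f_t(y)=\E_0\,g_{\Delta-t\wedge t_*}\big(x(t\wedge t_*),y\big).
\]
For fixed $y$, the function $g_\tau(x,y)$ is smooth in $(\tau,U)\in(0,\infty)\times U(n)$. By It\^o's formula, $t\mapsto f_t(y)$ is locally absolutely continuous, and
\[
\partial_tf_t(y)=\E_0\big[1_{t<t_*}\,\big((\cL-\partial_\tau)g_\tau\big)(x(t),y)\big],\qquad\tau=\Delta-t.
\]
The Cauchy--Schwarz inequality gives
\[
\int\big|\partial_t\sqrt{f_t}\big|^2\dd y=\int\frac{|\partial_tf_t|^2}{4f_t}\dd y\le\frac14\,\E_0\big[1_{t<t_*}\mathcal E_{\Delta-t}(x(t))\big].
\]
As $t\uparrow\Delta$, the law $f_t$ converges weakly to a law within total variation distance $\mathbb P_0(t_*<\Delta)$ of the conditional law of $(x_k(\Delta))_{k\in I}$. Also $f_0=g_\Delta(x(0),\cdot)$. By Minkowski's inequality and lower semicontinuity, and after the affine change from $y$ to the innovation,
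\[
H\big(\Law(\eta|U_n(0)),\cN(v,1+A)\big)\le\frac12\int_0^\Delta\E_0\big[1_{t<t_*}\mathcal E_{\Delta-t}(x(t))\big]^{1/2}\dd t+\sqrt{2\mathbb P_0(t_*<\Delta)}.
\]
Take the $L^2$ norm with respect to $U_n(0)$. By stationarity and Lemmas \ref{lem:error} and \ref{lem:exit}, it is at most
\[
\frac C{n^2}\int_0^\infty\frac{\min(K,1/\tau)^3}{\sqrt\tau}\dd\tau+\frac C{n^2}\le\frac{CK^{5/2}}{n^2}.
\]
This proves the first claim.

For the second, take $\Delta=n$. Since $|x_k|\le n$ and $r_k\le e^{-n}$, the mean and covariance of $g_n(x(0),\cdot)$ differ from those of $(Z_k(0))_{k\in I}$ by at most $n^Ce^{-n}$. The Hellinger distance between these two Gaussian laws is therefore $O(e^{-n/2})$, uniformly in $U_n(0)$. The claim follows from the first bound, the convexity of $H^2$, and the fact that $x(n)$ has the law of $x(0)$.
\end{proof}

\end{document}
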